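# Exact local minimax rates for the index of a quantile single-index coefficient model with overlapping covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** Root-$n$ theory for the index of the single-index coefficient model rests on a nonsingularity condition, which can fail when the $d$ regressors involve the index covariates. We determine the best convergence rate in quantile regression without this condition. We assume bounded covariates, continuous index covariates of which one has a density bounded below given all other covariates, a unique continuation property of the regressors (analytic dependence suffices), and a regular error density. Consider any model whose index is identified and whose coefficient vector has a Lipschitz derivative and is not a polynomial of degree at most $2d-2$. The local minimax risk for each linear function of the index then has exact order $n^{-\gamma/2}$, where $\gamma$ is a rational number in $[1/(2d-1),1]$. One estimator, defined by a finite search, attains all these rates. For the whole index the rate is either $n^{-1/2}$ or lies between $n^{-1/6}$ and $n^{-1/(4d-2)}$. With two index covariates it equals $n^{-1/(4r-2)}$ for an explicit integer $r\le d$, and every such $r$ occurs. The same exponents give the thresholds for variable selection and the sizes of confidence sets.

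**Keywords** Single-index coefficient model · Quantile regression · Local minimax rate · Singular information · Padé approximation · Variable selection

## 1 Introduction

Consider the single-index coefficient model (SICM) at a quantile level $\tau\in(0,1)$,

$$Y=g(X^T\theta)^TZ+\varepsilon,\qquad P(\varepsilon<0\mid X,Z)=\tau, \tag{1}$$

where $X\in\mathbb R^p$ with $p\ge2$, $Z\in\mathbb R^d$, and $g$ is an unknown vector of $d$ coefficient functions. The index $\theta$ is the parameter that one interprets and on which variables are selected. How accurately it can be estimated is therefore the basic question about the model.

For mean regression, estimation of $\theta$ was studied by Xia and Li (1999) and Xue and Pang (2013). Fan et al. (2003) used the same covariates in $X$ and $Z$ and gave an identifiability condition, and Lu et al. (2007) proved root-$n$ consistency in that setting. For quantile regression, Zhao et al. (2017a) used splines. Zhao et al. (2017b), our starting point, minimized an average of local check losses. They stated asymptotic normality and an oracle property for the adaptive LASSO, recommended bootstrap standard errors, and set the problem of shared covariates aside by assuming $X\neq Z$.

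These root-$n$ results are pointwise and assume that some information-type matrix is nonsingular. Neither identifiability nor $X\ne Z$ guarantees that the information for $\theta$ is positive. If $1$ and $X_2$ are regressors and $\ell=tX_2$, the trapezoid rule gives, for smooth $G$,

$$G(u+\ell)-\tfrac{\ell}{2}G'(u+\ell)=G(u)+\tfrac{\ell}{2}G'(u)+O(t^3).$$

Both sides are SICMs, and their indices differ by $t$. With more regressors the cancellation can be deeper, and it depends on both the design and $g$.

In this paper we determine the resulting rate. Our conditions, listed in the Appendix, are of three kinds. The covariates are bounded, the index covariates are continuous, and one of them keeps a density bounded below given all other covariates; the regressors may depend on the remaining ones in any analytic way. The error density is regular, but no moments are needed. Finally, the index is identified and $g$ is not a polynomial of degree at most $2d-2$. Under these conditions we prove the following.

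- Every linear function of the index has a local minimax rate that is an exact rational power of $n$, never slower than $n^{-1/(4d-2)}$. One estimator attains all these rates without knowing the design or the error law (Theorem 1).
- For the whole index no rate strictly between $n^{-1/2}$ and $n^{-1/6}$ occurs. For $p=2$ the possible rates are exactly $n^{-1/2},n^{-1/6},n^{-1/10},\dots,n^{-1/(4d-2)}$ (Theorems 2 and 3).
- Near a partially linear single-index model with hierarchical polynomial regressors, a covariate that enters $Z$ with degree $k$ has its index coefficient estimable at rate exactly $n^{-1/(4k+2)}$ (Theorem 3).

The closest earlier results concern other singular models. Rotnitzky et al. (2000) treated parametric likelihoods with singular information. Following Chen (1995), Heinrich and Kahn (2018) found the rate $n^{-1/(4m-2)}$ for mixtures with $m$ components, and Ho and Nguyen (2019) related mixture rates to polynomial systems. Yang and Wu (2026) relate minimax risks near nonidentification to an order of contact of the profiled likelihood. For linear functionals on convex classes, Donoho and Liu (1991) showed that a modulus of continuity gives the rate. Our model is neither finite dimensional nor convex. The main step is to show that its modulus nevertheless has the order of the modulus of a finite-dimensional polynomial problem.

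Sect. 2 describes the estimator and Sect. 3 gives the rates. Sect. 4 treats variable selection and confidence sets, and Sect. 5 works out examples. The conditions and proofs are in the Appendix.

## 2 Estimation methodology

We observe $n$ independent copies of $(X,Z,Y)$ with $X\in[0,1]^p$. As usual $\theta_1>0$. After rescaling the argument of $g$, the index is $X_1+\beta^TW$, where $W=(X_2,\dots,X_p)^T$ and $\beta=(\beta_2,\dots,\beta_p)^T$ with $\beta_j=\theta_j/\theta_1$. The conditional quantile is

$$q_{\beta,g}(x,z)=g(x_1+\beta^Tw)^Tz .$$

Fix $L>1$. Let $\mathcal G$ be the set of $g:\mathbb R\to\mathbb R^d$ with $\|g\|\le L$, $\|g'\|\le L$ and $g'$ Lipschitz with constant $L$. Put $\Theta=\{\|\beta\|\le L\}\times\mathcal G$ and $\mathcal Q=\{q_{\beta,g}:(\beta,g)\in\Theta\}$.

For a function $F(x,z)$ write $\overline F(w,z)=\int_0^1F(x_1,w,z)\,dx_1$ and $\nu(F)=\mathrm E\,\overline F(W,Z)$. Let $\varphi$ range over the functions $L^{-1}z_l\cos(\pi k^Tx)$ and $L^{-1}z_l\sin(\pi k^Tx)$, where $k\in\mathbb Z^p$ and $l\le d$. With weights $\lambda_\varphi=(1+\|k\|)^{-p-1}$, define the weak norm

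$$\|F\|_-=\sum_\varphi\lambda_\varphi|\nu(\varphi F)|.$$

We shall estimate the quantile function at rate $n^{-1/2}$ in this norm and read off the index.

On $[0,1]^p\times\{\|z\|\le L\}$, the uniform metric entropy of $\mathcal Q$ at radius $\zeta$ is $O(\zeta^{-1/2})$ (van der Vaart and Wellner 1996, Theorem 2.7.1). Fix an $n^{-1/2}$-net $\mathcal Q_n\subset\mathcal Q$ with $\log|\mathcal Q_n|=O(n^{1/4})$. Split the sample into three parts of size $\lfloor n/3\rfloor$, with empirical means $\mathbb P_1,\mathbb P_2,\mathbb P_3$. Let $\psi_\tau(u)=\tau-I(u<0)$, $\rho_\tau(u)=u\psi_\tau(u)$ and $v_n=n^{-3/4}\log^2n$. Write $[\cdot]_c$ for truncation to $[-c,c]$.

- **Step 1.** Let $\tilde q$ minimize $\mathbb P_1\rho_\tau(Y-q)$ over $\mathcal Q_n$. Let $\mathcal H$ consist of the functions $\pm[q-\tilde q]_{n^{-1/4}}$, for those $q\in\mathcal Q_n$ whose loss is within $n^{-3/4}\log n$ of the minimum.

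- **Step 2.** For each $\varphi$ with $\|k\|\le n$, put
$$\hat B(a,h)=\mathbb P_2\big\{n^{1/6}I(0<Y-\tilde q\le n^{-1/6})\,ah-\overline{\varphi h}\big\}.$$
Start from $a=0$. While some $h\in\mathcal H$ has $\hat B(a,h)>2n^{-1/2}$, replace $a$ by $[a-n^{-1/2}v_n^{-1}h]_{L^2}$, making at most $\lceil L^3nv_n\rceil$ updates. Call the result $\hat a_\varphi$.

- **Step 3.** For $q\in\mathcal Q$ let
$$S_\varphi(q)=\mathbb P_3\big\{\hat a_\varphi\psi_\tau(Y-\tilde q)-\overline{\varphi(q-\tilde q)}\big\},\qquad M_n(q)=\sum_{\varphi:\,\|k\|\le n}\lambda_\varphi|S_\varphi(q)|.$$

- **Step 4.** Choose $(\hat\beta,\hat g)\in\Theta$ such that $q_{\hat\beta,\hat g}$ minimizes $M_n$ over $\mathcal Q_n$.

*Remark 1* The functions $\hat a_\varphi$ are balancing weights in the spirit of Hirshberg and Wager (2021). Their construction uses the boosting argument of Trevisan et al. (2009); see also Kim et al. (2022). The procedure depends only on $p,d,L,\tau$. It is a finite search, and we make no claim of computational efficiency.

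## 3 Asymptotic properties

Fix the law of $(X,Z,\varepsilon)$ and a centre $(\beta^0,g^0)\in\Theta$. Let $I_0=\{x_1+\beta^{0T}w:x\in(0,1)^p\}$ and

$$\mathcal N_\eta=\Big\{(\beta,g)\in\Theta:\ \|\beta-\beta^0\|\le\eta,\ \sup_{I_0}\|g-g^0\|\le\eta\Big\}.$$

We estimate $\Gamma\beta$ for a nonzero matrix $\Gamma$. The main cases are the whole vector and a single coordinate.

We first define the exponent. Put $N=2d-1$. Let $V$ be the span of the components of $Z$, identified with $\mathbb R^d$ through $c\mapsto c^TZ$. Let $\mathcal M_N\subset L^2$ be the span of the variables $W^\alpha Z_l$ with $|\alpha|\le N$. Put $m=\dim\mathcal M_N-d$ and $S=(m+1)N$. For $\phi\in C_c^\infty(I_0)$, define the averaged derivatives

$$J_\phi g=\Big((-1)^s\int\phi^{(s)}(u)g(u)\,du\Big)_{0\le s\le S+N}\in V^{S+N+1}.$$

Let $\mathcal J=\{J_\phi g^0:\phi\in C_c^\infty(I_0)\}$. Choose $\phi_1,\dots,\phi_K$ such that the vectors $J_{\phi_a}g^0$ span $\mathcal J$, and write $\mathbf Jg=(J_{\phi_a}g)_{a\le K}$. For an array $\mathbf b=(b^a_s)$ of the same shape, put

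$$D(\delta,\mathbf b)=\max_{a\le K,\ s\le S}\operatorname{dist}\Big(\sum_{i=0}^N\frac{(\delta^TW)^i}{i!}\,b^a_{i+s},\ V\Big),$$

$$\omega(\eta,\zeta)=\max\big\{\|\Gamma\delta\|:\ \|\delta\|\le\eta,\ \|\mathbf b-\mathbf Jg^0\|\le\eta,\ D(\delta,\mathbf b)\le\zeta\big\}.$$

Lemma 4 shows that there is one number $\gamma=\gamma(\Gamma)$ such that, for all small $\eta>0$,

$$\omega(\eta,\zeta)\asymp\zeta^\gamma\quad\text{as }\zeta\downarrow0. \tag{2}$$

**Theorem 1** *Suppose conditions A.1–A.5 hold. For every $\Gamma\ne0$, the exponent $\gamma$ is rational and $1/(2d-1)\le\gamma\le1$. For every sufficiently small $\eta>0$ there are $c,C>0$ such that, for all large $n$,*

$$c\,n^{-\gamma/2}\le\inf_{T_n}\sup_{\mathcal N_\eta}\mathrm E\|T_n-\Gamma\beta\|\le\sup_{\mathcal N_\eta}\mathrm E\|\Gamma\hat\beta-\Gamma\beta\|\le C\,n^{-\gamma/2}.$$

*The infimum is over all estimators, including those that know the centre and the law of $(X,Z,\varepsilon)$.*

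*Remark 2* The exponent depends on the design only through the linear relations among the variables $W^\alpha Z_l$. It depends on the centre only through the constant-coefficient linear differential equations that $g^0$ satisfies on $I_0$. It does not depend on the error law. The bounds are locally uniform, so they do not exclude a faster rate at a single point.

To compute $\gamma$, fix a unit vector $e$ and put $y=e^TW$. Let $V_k(e)$ be the set of $Q_0\in V$ for which there are $Q_1,\dots,Q_k\in V$ with

$$P_i:=\sum_{l=0}^i\frac{y^{i-l}}{(i-l)!}\,Q_l\in V,\qquad 0\le i\le k. \tag{3}$$

This is a Padé condition: it says that $\exp(ty)\sum_lt^lQ_l$ lies in $V$ up to $O(t^{k+1})$. The $V_k(e)$ are decreasing subspaces of $V$. Let $r(e)$ be the smallest $r\ge1$ such that the projection of $g^0$ on $V_{2r-1}(e)^\perp$ is not a polynomial of degree at most $2r-2$ on $I_0$. Put $r^*=\max_er(e)$.

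**Theorem 2** *Suppose conditions A.1–A.5 hold, and let $\gamma$ be the exponent of the whole vector $\beta$.*

(1) *We have $r^*\le d$ and $1/(2d-1)\le\gamma\le1/(2r^*-1)$.*

(2) *We have $\gamma=1$ if and only if $r^*=1$. Otherwise $\gamma\le1/3$.*

(3) *If the dimensions of the spaces $V_k(e)$ do not depend on $e$, and in particular if $p=2$, the local minimax rate is exactly $n^{-1/(4r^*-2)}$.*

The case $r^*=1$ is that of positive information: there is no $e$ such that $(e^TW)\,g^{0\prime}(u)^TZ\in V$ for all $u\in I_0$. The next result concerns partially linear single-index models, with which a fitted SICM is usually compared.

**Theorem 3** *Suppose conditions A.1, A.3 and A.4 hold. Let $Z$ consist of the monomials $W^\alpha$, $\alpha\in\mathcal A$, and possibly further covariates $T$ with $\operatorname{Var}(T\mid W)$ almost surely nonsingular. Assume that $\mathcal A$ contains $0$ and is closed under lowering exponents, and put $k_j=\max_{\alpha\in\mathcal A}\alpha_j$. Let $\|\beta^0\|<L$. Suppose that on $I_0$ the intercept function $G$ of $g^0$ is not a polynomial and the other components of $g^0$ are constant. Then A.2 and A.5 hold, and the local minimax rate for $\beta_j$ is exactly*

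$$n^{-1/(4k_j+2)},\qquad j=2,\dots,p.$$

*Remark 3* Taking $Z=(1,X_2,\dots,X_2^{r-1},T^T)^T$ shows that every rate $n^{-1/(4r-2)}$ with $r\le d$ occurs. In particular, the bound $1/(2d-1)$ is sharp for every $d$. For $p\ge3$, we do not know whether the exponent of the whole vector is always the reciprocal of an odd integer. For a single coordinate it need not be (Example 3).

## 4 Variable selection

Let $\gamma_j$ be the exponent of the coordinate $\beta_j$. With the constant $C_0$ of Lemma 1 and $0<\alpha<1/2$, define

$$\mathcal C_n=\big\{\beta:\ M_n(q_{\beta,g})\le C_0/(\alpha\sqrt n)\ \text{ for some } g \text{ with }(\beta,g)\in\Theta\big\}.$$

**Theorem 4** *Suppose conditions A.1–A.5 hold and $\eta$ is sufficiently small.*

(1) *Let $\beta^0_j=0$, and consider deciding between $\beta_j=0$ and $|\beta_j|\ge t_n>0$ within $\mathcal N_\eta$. If $t_nn^{\gamma_j/2}\to\infty$, the rule that keeps $X_j$ when $|\hat\beta_j|>t_n/2$ has both maximal error probabilities tending to zero. If $t_nn^{\gamma_j/2}\to0$, their sum has lower limit at least one for every rule.*

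(2) *The set $\mathcal C_n$ covers $\beta$ with probability at least $1-\alpha$ at every point of $\Theta$, and $\sup_{\mathcal N_\eta}\mathrm E\operatorname{diam}(\Gamma\mathcal C_n)=O(n^{-\gamma/2})$. Every confidence set for $\Gamma\beta$ with asymptotic level $1-\alpha$ uniformly on $\mathcal N_\eta$ has maximal expected diameter at least $cn^{-\gamma/2}$ for large $n$.*

*Remark 4* When $\gamma_j<1$, intervals for $\beta_j$ of length $O(n^{-1/2})$ cannot be locally uniformly valid, whether their standard errors come from a formula or from the bootstrap. We do not address the pointwise consistency of the bootstrap variance, which Zhao et al. (2017b) left open.

## 5 Examples

Throughout this section A.1, A.3 and A.4 are assumed.

*Example 1* Let $\mathrm E(ZZ^T\mid W)$ be almost surely nonsingular. Then A.2 holds. A relation $(e^TW)c^TZ=c'^TZ$ forces $(e^TW)c=c'$ and hence $c=0$. Thus $V_1(e)=\{0\}$, and under A.5 the rate is $n^{-1/2}$.

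*Example 2* Let $Z$ consist of all monomials in $W$ of degree at most $k$. The case $k=1$ is the design of Fan et al. (2003). We claim that $V_{2r-1}(e)$ is the space of polynomials of degree at most $k-r$.

There are polynomials $p_r,q_r$ of degree $r$ with

$$\exp(x)\,q_r(x)-p_r(x)=O(x^{2r+1}),\qquad q_r(0)=1 \tag{4}$$

(Baker and Graves-Morris 1996). If $\deg Q\le k-r$, multiplying $Q$ by $q_r(ty)$ verifies (3). If $\deg Q>k-r$, choose $v$ with $e^Tv=1$ at which the top homogeneous part of $Q$ is nonzero. Restricting to the line $w=yv$ and applying Lemma 3(b) shows that $Q\notin V_{2r-1}(e)$.

By Lemma 3(a), Theorem 2(3) therefore applies at every centre satisfying A.5. Here $r^*=k+1-j^*$, where $j^*$ is the largest $j$ for which some monomial of degree $j$ has a coefficient function that is not a polynomial of degree at most $2(k-j)$.

*Example 3* Let $p=3$, $Z=(1,X_2,X_3+X_2^3)^T$, $g^0(u)=(\sin u,0,0)^T$ and $\|\beta^0\|<L$. Identification follows as in the proof of Theorem 3. We show that the rates are $n^{-1/10}$ for $\beta_2$ and $n^{-3/10}$ for $\beta_3$.

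Take $\ell=tX_2+t^3X_3/12$. Then $\tan(\ell/2)=Q+O(t^5)$ with $Q=tX_2/2+t^3(X_3+X_2^3)/24\in V$. Since $\sin(u+\ell)-\sin u=\tan(\ell/2)\{\cos(u+\ell)+\cos u\}$,

$$\sin(u+\ell)-Q\cos(u+\ell)=\sin u+Q\cos u+O(t^5).$$

The two-point argument in the proof of Theorem 1 gives $\gamma_2\le1/5$ and $\gamma_3\le3/5$. As $d=3$, we have $\gamma_2=1/5$.

For the reverse bound on $\gamma_3$, let $F_s$ be the sum inside the definition of $D$, and let $a_s$ be the intercept of $b^a_s$. The coefficient functionals $[X_2^2]$ and $[X_3]-[X_2^3]$ vanish on $V$, and

$$([X_3]-[X_2^3])F_0+\tfrac12\delta_2[X_2^2]F_1=\delta_3a_1+\delta_2^3a_3/12 .$$

For a suitable test function $a_1$ is bounded away from zero. So $|\delta_3|\le C(D+|\delta_2|^3)\le CD^{3/5}$ by Lemma 4(a), and $\gamma_3=3/5$.

*Example 4* The degree restriction in A.5 cannot be relaxed in general. Let $p=2$, $Z=(1,W,\dots,W^{d-1})^T$, $\|\beta^0\|<L$, and $g^0(u)=(cu^{2d-2},0,\dots,0)^T$ near $I_0$ with $c>0$ small. The function $cu^{d-1}(u+\delta W)^{d-1}$ is a SICM both with index $u$ and with index $u+\delta W$. Both representations lie in $\mathcal N_\eta$ for small $\delta$, so the local minimax risk does not tend to zero.

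## Appendix

We use the following conditions.

- **A.1** $X\in[0,1]^p$, $\|Z\|\le L$, and the components of $Z$ are linearly independent random variables. The vector $W$ has a positive density on $[0,1]^{p-1}$. Given $(W,Z)$, the variable $X_1$ has a density $f_1\ge1/L$ on $[0,1]$.
- **A.2** If $\sum_lP_l(W)Z_l$, with polynomials $P_l$, vanishes almost surely on $\{W\in B\}$ for some open ball $B\subset(0,1)^{p-1}$, then it vanishes almost surely.
- **A.3** The conditional error density $f(\cdot\mid x,z)$ is bounded by $L$ and Lipschitz with constant $L$, and $f_0:=f(0\mid x,z)\ge1/L$.
- **A.4** $\int\{f^{1/2}(t-a\mid x,z)-f^{1/2}(t\mid x,z)\}^2dt\le La^2$ for all $a,x,z$.
- **A.5** $\|\beta^0\|<L$, and $g^0$ is not a polynomial of degree at most $2d-2$ on $I_0$. If $(\beta,g)\in\Theta$ and $q_{\beta,g}=q_{\beta^0,g^0}$ almost surely, then $\beta=\beta^0$.

*Remark 5* Condition A.1 excludes $X_1$ from the regressors. When all index covariates enter linearly this is a normalization, because $X_1$ equals the index minus $\beta^TW$. Condition A.2 holds if $Z=\Xi(W)T$, where $\Xi$ is a real analytic matrix function and $\mathrm E(TT^T\mid W)$ is nonsingular. Conditions A.3 and A.4 allow normal, Student and Cauchy errors, with any measurable scale bounded above and below. Condition A.4 is used only for lower bounds.

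Below, $c$ and $C$ are positive constants that may change from line to line.

**Lemma 1** *Under A.1 and A.3, let $q^*\in\mathcal Q$ be the true quantile function and $R_n=\sup_{q\in\mathcal Q}|M_n(q)-\|q-q^*\|_-|$. Then $\mathrm ER_n\le C_0n^{-1/2}$, where $C_0$ depends only on $p,d,L,\tau$. Consequently $\mathrm E\|q_{\hat\beta,\hat g}-q^*\|_-\le Cn^{-1/2}$.*

*Proof* Since $R_n$ is bounded, we may take $n$ large. Let $\mathcal E(q)=\mathrm E\{\rho_\tau(Y-q)-\rho_\tau(Y-q^*)\}$. The identity

$$\mathrm E\{\rho_\tau(\varepsilon-a)-\rho_\tau(\varepsilon)\mid X,Z\}=\int_0^a\{P(\varepsilon<t\mid X,Z)-\tau\}\,dt$$

and A.3 give $\mathcal E(q)\asymp\|q-q^*\|_2^2$ on $\mathcal Q$. The loss difference is bounded by $|q-q^*|$. By Bernstein's inequality, with probability at least $1-1/n$, its $\mathbb P_1$-mean is within $\mathcal E(q)/2+Cn^{-3/4}$ of $\mathcal E(q)$ for all $q\in\mathcal Q_n$. Let $q_n$ be a net point within $n^{-1/2}$ of $q^*$. On this event,

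$$\|\tilde q-q^*\|_2^2\le Cn^{-3/4},\qquad h^*:=[q_n-\tilde q]_{n^{-1/4}}\in\mathcal H,\qquad L\|h\|_2^2\le v_n\ \ (h\in\mathcal H).$$

We condition on such a first subsample.

Fix $\varphi$ and put $a^*=\varphi/(f_0f_1)$, so that $|a^*|\le L^2$. Let

$$B(a,h)=\mathrm E\{f_0(a-a^*)h\}=\mathrm E(f_0ah)-\nu(\varphi h).$$

By A.3, $|\mathrm E\hat B-B|\le C(n^{-1/6}v_n^{1/2}+v_n)=o(n^{-1/2})$. The number of pairs $(a,h)$ that can arise in Step 2 has logarithm $O(n^{1/2}\log^2n)$. The summands of $\hat B$ are $O(n^{-1/12})$ and have variance $O(n^{1/6}v_n)$. Bernstein's inequality bounds all deviations $|\hat B-\mathrm E\hat B|$ by $Cn^{-13/24}\log^2n$, with probability at least $1-1/n$. On that event $|\hat B-B|\le n^{-1/2}$ for all these pairs.

An update then has $B(a,h)\ge n^{-1/2}$. It lowers $\mathrm E\{f_0(a-a^*)^2\}$ by at least $2/(nv_n)-1/(nv_n)$, and truncation can only lower it further. This nonnegative quantity starts at a value at most $L^3$. Hence no $h$ triggers an update when Step 2 ends, and $|B(\hat a_\varphi,h)|\le3n^{-1/2}$ on $\mathcal H$. Since

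$$\mathrm E|q^*-\tilde q-h^*|\le n^{-1/2}+n^{1/4}\|q_n-\tilde q\|_2^2\le Cn^{-1/2},$$

we obtain $|B(\hat a_\varphi,q^*-\tilde q)|\le Cn^{-1/2}$.

Also $\mathrm E\{\psi_\tau(Y-\tilde q)\mid X,Z\}=f_0(q^*-\tilde q)+O\{(q^*-\tilde q)^2\}$. Given the first two subsamples, $S_\varphi(q)$ thus has mean $\nu\{\varphi(q^*-q)\}+O(n^{-1/2})$. The entropy integral of $\mathcal Q$ is finite, so the supremum over $q$ of the centred process has expectation $O(n^{-1/2})$. The exceptional events contribute $O(1/n)$.

These bounds are uniform in $\varphi$. The weights $\lambda_\varphi$ are summable, with tail $O(1/n)$ beyond $\|k\|=n$, which proves the first claim. The second follows from $\|q_{\hat\beta,\hat g}-q^*\|_-\le\|q_n-q^*\|_-+2R_n$. □

**Lemma 2** *Under A.1 and A.2, let $(\beta,g),(\beta+\delta,h)\in\Theta$ with $\beta$ close enough to $\beta^0$, and put $\Delta=q_{\beta+\delta,h}-q_{\beta,g}$. Then*

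$$D(\delta,\mathbf Jh)\le C\big(\|\Delta\|_-+\|\delta\|^{N+1}\big).$$

*Proof* Multiplying a smooth function $\Phi(x)$ by a cutoff and expanding in a Fourier series of period 2 gives

$$|\nu(\Phi z_l\Delta)|\le C\|\Phi\|_{C^{p+1}}\|\Delta\|_-. \tag{5}$$

It is enough to bound the term $s=0$ of $D$ for an arbitrary fixed $\phi\in C_c^\infty(I_0)$, because the other terms correspond to $(-1)^s\phi^{(s)}$. By a partition of unity, we may assume that there is an open ball $B\subset(0,1)^{p-1}$ such that

$$u-\beta^Tw\in(0,1)\quad\text{for }u\in\operatorname{supp}\phi,\ w\in B\text{ and }\beta\text{ near }\beta^0. \tag{6}$$

Put $\ell=\delta^Tw$ and $b=J_\phi h$. For $w\in B$, Taylor's formula for $\phi$ gives

$$\int_0^1\phi(x_1+\beta^Tw)\Delta\,dx_1=\int\{\phi(u-\ell)h(u)-\phi(u)g(u)\}^Tz\,du=F+O(\|\delta\|^{N+1}),$$

where $F=\sum_{i\le N}\ell^ib_i^Tz/i!-(\int\phi g)^Tz\in\mathcal M_N$. Let $\chi$ be smooth, positive on $B$ and zero elsewhere. By (5),

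$$|\mathrm E\{\chi(W)W^\alpha Z_lF\}|\le C(\|\Delta\|_-+\|\delta\|^{N+1}),\qquad|\alpha|\le N.$$

By A.2, $\mathrm E\{\chi(W)FF'\}$ is an inner product on the finite-dimensional space $\mathcal M_N$. So $\|F\|_2$ obeys the same bound. □

**Lemma 3** *Let $y$ be a linear operator on a real vector space and $U$ a finite-dimensional subspace. Define $U_k$ by (3) with $U$ in place of $V$.*

(a) *$U_{2r-1}=U_{2r}$ for $r\ge1$.*

(b) *Let the space be $\mathbb R[y]$ and $0\ne Q_0\in U$. If at most $r$ integers $\ge\deg Q_0$ are degrees of elements of $U$, then $Q_0\notin U_{2r-1}$. In particular, $U_{2r-1}=\{0\}$ if $\dim U\le r$.*

(c) *For $1\le k\le N$, $|t|\le1$ and bounded $b_s\in U$,*

$$|t|^k\operatorname{dist}(b_k,U_k)\le C\max_{s<k}\operatorname{dist}\Big(\sum_{i=0}^N\frac{(ty)^i}{i!}b_{i+s},\,U\Big)+C|t|^{k+1}.$$

*Proof* (a) Let $Q_0\in U_{2r-1}$, $Q(t)=\sum_{l<2r}t^lQ_l$ and $P(t)=\sum_{l<2r}t^lP_l$. The formal series $R(t)=\exp(ty)Q(t)-P(t)$ has no terms of order below $2r$. Therefore

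$$\exp(ty)\{Q(t)+P(-t)\}-\{P(t)+Q(-t)\}=R(t)-\exp(ty)R(-t)$$

has no terms of order below $2r+1$. Since $Q(0)+P(0)=2Q_0$, we get $Q_0\in U_{2r}$.

(b) Suppose $Q_i,P_i\in U$ for $0\le i\le2r-1$. Put $\mu_i=\max_{l\le i}(\deg Q_l-l)$ and $n_i=i+\mu_i$. The $n_i$ increase strictly from $\deg Q_0$, and $Q_i,P_i$ have degree at most $n_i$. Let $q_i,p_i$ be their coefficients of $y^{n_i}$, and call $i$ null if $q_i=p_i=0$. By hypothesis, at most $r$ of the $2r$ indices are not null.

Take a maximal block $i_0,\dots,i_0+k$ on which $\mu_i$ is constant. Then $q_{i_0}\ne0$, and $p_i=\sum_{l=i_0}^iq_l/(i-l)!$ in the block. The polynomial

$$F(x)=\sum_{l=i_0}^{i_0+k}q_l\,\frac{x^{i_0+k-l}}{(i_0+k-l)!}$$

has degree $k$. Its derivative of order $i_0+k-i$ equals $q_i$ at $0$ and $p_i$ at $1$.

We count zeros as in Pólya (1931). Let $z_j$ be the number of distinct zeros of $F^{(j)}$ in $[0,1]$, and let $\iota_j$ be the indicator that $i_0+k-j$ is null. Then $z_0\ge2\iota_0$, and Rolle's theorem gives $z_j\ge z_{j-1}-1+2\iota_j$. Since $z_k=0$, we have $2\sum_j\iota_j\le k$. So fewer than half of the indices in each block are null, a contradiction.

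(c) Let $\mathcal T_k$ be the linear map $(Q_0,\dots,Q_k)\mapsto(P_i\bmod U)_{1\le i\le k}$ on $U^{k+1}$. Let $\lambda$ be a functional of norm at most one on $U$ that vanishes on $U_k$. Then $\lambda(Q_0)$ vanishes on $\ker\mathcal T_k$. Hence $\lambda(Q_0)=\sum_{i=1}^kR_i(P_i)$ identically, for some functionals $R_i$ that vanish on $U$. That is,

$$\sum_{i=\max(l,1)}^k\frac{R_i(y^{i-l}Q)}{(i-l)!}=\lambda(Q)\,I(l=0),\qquad Q\in U,\ 0\le l\le k.$$

Write $E_s=\sum_{i\le N}(ty)^ib_{i+s}/i!$. In $\sum_{i=1}^kt^{k-i}R_i(E_{k-i})$, the coefficient of $t^{k-l}$ is the left side above with $Q=b_{k-l}$. So this sum equals $t^k\lambda(b_k)+O(|t|^{k+1})$, which proves (c). The norms of the $R_i$ are controlled by the smallest nonzero singular value of $\mathcal T_k$. □

**Lemma 4** *Under A.1 and A.5 the following hold.*

(a) *$V_N(e)=\{0\}$ for all $e$, so $r(e)\le d$. Moreover, $\|\delta\|^N\le CD(\delta,\mathbf b)$ near $(0,\mathbf Jg^0)$.*

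(b) *For each $e$ there are $\mathbf b(t)\to\mathbf Jg^0$ with $D(te,\mathbf b(t))=O(t^{2r(e)-1})$ as $t\downarrow0$.*

(c) *Relation (2) holds for all small $\eta$, with one rational $\gamma\in[1/N,1]$.*

*Proof* (a) The variables $\sum_lP_l(W)Z_l$ form a finitely generated module $\mathcal M$ over $\mathbb R[w]$. It is torsion free because $W$ has a density. Given $0\ne Q\in V$, there is therefore a module homomorphism $\Lambda:\mathcal M\to\mathbb R[w]$ with $\Lambda Q\ne0$: extend scalars to the rational functions, take a linear functional that is nonzero at $Q$, and clear denominators. Choose $w_0$ with $(\Lambda Q)(w_0)\ne0$, and set $(\Lambda_vF)(y)=(\Lambda F)(w_0+yv)$. Then $\Lambda_vQ\ne0$ and

$$\Lambda_v\{(\delta^TW)F\}=(\delta^Tw_0+y\,\delta^Tv)\,\Lambda_vF .$$

Taking $v=\delta=e$ and applying Lemma 3(b) in the variable $y+e^Tw_0$ gives $Q\notin V_N(e)$.

Now let $\Lambda$ and $w_0$ be arbitrary, let $v$ be the coordinate vector of $X_j$, and put $U=\Lambda_vV$. Define

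$$b'_s=\sum_{i\le N}\frac{(\delta^Tw_0)^i}{i!}\,\Lambda_vb^a_{s+i},$$

where $b^a_s=0$ for $s>S+N$. By the binomial theorem, for $s\le S$,

$$\sum_{i\le N}\frac{(\delta_jy)^i}{i!}b'_{i+s}=\Lambda_v\sum_{i\le N}\frac{(\delta^TW)^i}{i!}b^a_{i+s}+O(\|\delta\|^{N+1}).$$

For $1\le k\le N$, Lemma 3(c) then shows that near $(0,\mathbf Jg^0)$

$$|\delta_j|^k\le C\{D(\delta,\mathbf b)+\|\delta\|^{N+1}\}\quad\text{if }\Lambda_v(J_{\phi_a}g^0)_k\notin U_k\text{ for some }a. \tag{7}$$

By A.5, $Q=(J_{\phi_a}g^0)_N$ is nonzero for some $a$. Choose $\Lambda$ and $w_0$ for this $Q$. Since $U_N=\{0\}$, (7) holds with $k=N$ for every $j$. Sum over $j$ and absorb the term $\|\delta\|^{N+1}$.

(b) Put $\kappa=2r(e)-1$. For $k<\kappa$ and all $\phi$ we have $\int\phi^{(k)}g^0\in V_k(e)$. For odd $k$ this is the definition of $r(e)$. For even $k\ge2$, apply the odd case to $\phi'$ and use Lemma 3(a).

Take a basis of $V$ adapted to $V=V_0\supseteq\dots\supseteq V_{\kappa-1}$. For a basis vector $Q$, let $k(Q)$ be the largest $k\le\kappa-1$ with $Q\in V_k$. Choose $Q_0=Q,Q_1,\dots,Q_{k(Q)}$ as in (3). Write $g^0=\sum_QG_QQ$ and $c_{Q,s}=(-1)^s\int\phi_a^{(s)}G_Q$. If $k(Q)<\kappa-1$, then $c_{Q,s}=0$ for all $s>k(Q)$. Set

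$$b^a_s(t)=\sum_Q\sum_{l\le k(Q)}t^lc_{Q,s+l}\,Q_l .$$

In the sum defining $D$, the contribution of $Q$ to the coefficient of $t^i$ is $c_{Q,s+i}P_i\in V$ when $i\le k(Q)$. When $i>k(Q)$, either $c_{Q,s+i}=0$ or $i\ge\kappa$. This proves (b).

(c) By the Tarski–Seidenberg theorem, $\omega$ is semialgebraic. We use two standard facts (Bochnak et al. 1998, Chap. 2). A semialgebraic function satisfies a nonzero polynomial equation. A positive semialgebraic function of $\zeta$ is asymptotic to $c\zeta^\gamma$, with rational $\gamma$, as $\zeta\downarrow0$.

Part (a) and the bound $D\le C\|\delta\|$ give $c\zeta\le\omega(\eta,\zeta)\le C\zeta^{1/N}$ for small $\eta$ and $\zeta$. So $\omega(\eta,\cdot)$ has a rational exponent $\gamma(\eta)\in[1/N,1]$. Let $P(\eta,\zeta,\omega)=0$ with $P\neq0$. For all but finitely many $\eta$, the polynomial $P(\eta,\cdot,\cdot)$ is nonzero, and two of its monomials must have the same order in $\zeta$. Hence $\gamma(\eta)$ takes finitely many values. It is monotone in $\eta$, so it is constant for small $\eta$. □

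The next lemma turns a solution of the finite-dimensional problem into a function. Its proof borrows the normalized coprime factorization of linear systems theory (Vidyasagar 1985). Let $\sigma$ be the shift $(\sigma b)_s=b_{s+1}$, and let $\partial=d/du$. An exponential polynomial is a finite combination of the functions $u^i\exp(\xi u)$, $\xi\in\mathbb C$.

**Lemma 5** *Let $\tilde g$ be a real exponential polynomial with $(\tilde g^{(s)}(u))_{s\le S+N}\in\mathcal J$ for all $u$. Let $A$ be a real $m\times d$ polynomial matrix of degree at most $N$. Suppose that $\|\mathbf b-\mathbf Jg^0\|\le\eta$ and $\|(A(\sigma)b^a)_s\|\le\eta$ for $a\le K$ and $s\le S$. Then there is a smooth real $h$ with*

$$\|h-\tilde g\|_{C^{N+2}(I_0)}+\sup_{I_0}\|A(\partial)h\|\le C\eta,$$

*where $C$ does not depend on $A$, $\mathbf b$ or $\eta$.*

*Proof* Take $R$ larger than the moduli of the exponents $\xi$ of $\tilde g$. Put $x=(R^{-s}\tilde g^{(s)}(0))_{s\ge0}$ and $\bar A(\xi)=A(R\xi)$. The coordinate sequences of $x$ lie in a finite-dimensional $\sigma$-invariant space $\mathcal K\subset\ell^2$. On $\mathcal K$, all eigenvalues of $\sigma$ lie in the open unit disc.

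By the matrix Fejér–Riesz theorem (Rosenblum and Rovnyak 1985), a matrix trigonometric polynomial of degree at most $N$ that is positive definite on the unit circle equals $HH^*$ there. Here $H$ is a polynomial matrix of degree at most $N$ that is invertible on the closed disc. Apply this to $I+\bar A\bar A^*$, and put $\Psi=H^{-1}$ and $\Omega=H^{-1}\bar A$. Then $\Omega\Omega^*+\Psi\Psi^*=I$ on the circle. For analytic $F$, the blocks of $F(\sigma)F(\sigma)^*$ are the Fourier coefficients of $FF^*$. Hence

$$\Omega(\sigma)\Omega(\sigma)^*+\Psi(\sigma)\Psi(\sigma)^*=I .$$

Put $v=\Omega(\sigma)x$ and $x'=x-\Omega(\sigma)^*v$. Then $\Omega(\sigma)x'=\Psi(\sigma)\Psi(\sigma)^*v$, and applying $H(\sigma)$ gives $\bar A(\sigma)x'=\Psi(\sigma)^*v$. Therefore

$$\|x'-x\|\le\|v\|,\qquad\|\bar A(\sigma)x'\|\le\|v\|. \tag{8}$$

To bound $v$, let $\varpi=\det H/\max_{|\xi|=1}|\det H|$. Both $M=\varpi\Psi$ and $M\bar A=\varpi\Omega$ are polynomial matrices of degree at most $mN$, with coefficients of norm at most one. For $b\in V^{S+N+1}$ put $\bar b_s=R^{-s}b_s$ and $\mathcal L(b)=((M\bar A)(\sigma)\bar b)_0$.

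Since $(\bar A(\sigma)\bar b)_s=R^{-s}(A(\sigma)b)_s$, we have $\|\mathcal L(b^a)\|\le C\eta$. Since $\|\mathcal L\|\le C$, also $\|\mathcal L(J_{\phi_a}g^0)\|\le C\eta$. So $\mathcal L$ has norm at most $C\eta$ on $\mathcal J$. For each $k$, the vector $(\tilde g^{(k+s)}(0))_{s\le S+N}$ lies in $\mathcal J$, and its image under $R^{-k}\mathcal L$ is $(\varpi(\sigma)v)_k$. Summing squares over $k$ gives $\|\varpi(\sigma)v\|\le C\eta$.

The polynomial $\varpi$ has at most $mN$ zeros, all outside the closed disc. Comparing its linear factors gives $|\varpi(\xi)|\ge\{(1-|\xi|)/2\}^{mN}$ for $|\xi|<1$. By Cauchy's formula, $\varpi(\sigma)^{-1}$ is bounded on $\mathcal K$ independently of $A$. Since $v\in\mathcal K^m$, we obtain $\|v\|\le C\eta$.

Finally, set $h(u)=\operatorname{Re}\sum_sx'_s(Ru)^s/s!$. Then $A(\partial)h=\operatorname{Re}\sum_s(\bar A(\sigma)x')_s(Ru)^s/s!$, and (8) gives the result. □

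**Lemma 6** *Under A.1 and A.5, fix $\eta>0$. For all small $\zeta>0$ there are $(\beta^0,g_1)$ and $(\beta',g_2)$ in $\mathcal N_\eta$ with*

$$\|\Gamma(\beta'-\beta^0)\|\ge c\zeta^\gamma,\qquad|q_{\beta',g_2}-q_{\beta^0,g_1}|\le C\zeta\ \text{ almost surely}.$$

*Proof* Let $u_0$ be the midpoint of $I_0$, and put $I_\rho=u_0+\rho(\overline{I_0}-u_0)$ for $0<\rho<1$. Let $\bar g$ be $\rho$ times the convolution of $g^0$ with a smooth probability density of small support around zero. Let $\chi$ be a smooth cutoff, equal to one on $I_{\rho^2}$ and supported in $I_\rho$. For smooth $F$ on $I_\rho$ define

$$F^\sharp(u)=\{\bar g+\chi(F-\bar g)\}\big(u_0+\rho^3(u-u_0)\big).$$

Fix $\rho$ close to one, and then a sufficiently narrow density. There is $\eta_1>0$ such that $\|F-\bar g\|_{C^2(I_\rho)}\le3\eta_1$ implies $F^\sharp\in\mathcal G$ and $\sup_{I_0}\|F^\sharp-g^0\|\le\eta$.

For $u\in I_\rho$ we have $(\bar g^{(s)}(u))_{s\le S+N}\in\mathcal J$. This condition is a system of linear differential equations with constant coefficients. By its Smith normal form, there is a polynomial matrix $\Upsilon$ with polynomial inverse such that the system decouples in the components of $\Upsilon(\partial)\bar g$. Each component is either unconstrained or an exponential polynomial. Approximate the unconstrained components, together with enough derivatives, by polynomials, and apply $\Upsilon^{-1}(\partial)$. This gives $\tilde g$ as in Lemma 5 with $\|\tilde g-\bar g\|_{C^2(I_\rho)}\le\eta_1$.

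Choose $\eta_2$ so small that Lemma 4 applies and $C\eta_2\le\eta_1$ for the constant of Lemma 5. Let $(\delta,\mathbf b)$ attain $\omega(\eta_2,\zeta)$. Then $\|\Gamma\delta\|\ge c\zeta^\gamma$ and $\|\delta\|^N\le C\zeta$. Put $\ell=\delta^TW$. Let $A_\delta(\xi)$ map $Q\in V$ to the coordinates of $\sum_{i\le N}\xi^i\ell^iQ/i!$ along an orthonormal basis of $\mathcal M_N\ominus V$. Lemma 5 with $A=(\eta_2/\zeta)A_\delta$ gives $h$ with

$$\|h-\tilde g\|_{C^{N+2}(I_0)}\le\eta_1,\qquad\sup_{I_0}\|A_\delta(\partial)h\|\le C\zeta .$$

Let $g(u)$ be the orthogonal projection on $V$ of $\sum_{i\le N}\ell^ih^{(i)}(u)^TZ/i!$. Then $\|g-h\|_{C^2(I_0)}=O(\|\delta\|)$. By Taylor's formula and the equivalence of norms on $\mathcal M_N$, almost surely

$$\sup_{u\in I_{\rho^3}}|h(u+\ell)^TZ-g(u)^TZ|\le C(\zeta+\|\delta\|^{N+1})\le C\zeta .$$

Take $g_1=g^\sharp$, $g_2=h^\sharp$ and $\beta'=\beta^0+\rho^{-3}\delta$. For small $\zeta$, the two quantile functions are $g(u)^TZ$ and $h(u+\ell)^TZ$, evaluated at $u=u_0+\rho^3(X_1+\beta^{0T}W-u_0)\in I_{\rho^3}$. □

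*Proof of Theorem 1* The statements about $\gamma$ are Lemma 4(c). By A.4, the two models of Lemma 6 have squared Hellinger distance $O(\zeta^2)$. The laws of the two samples are therefore within $C\sqrt n\,\zeta$ in total variation. Take $\zeta$ to be a small multiple of $n^{-1/2}$. Le Cam's two-point inequality gives the lower bound.

For the upper bound, we show that for small $\eta$

$$\|\Gamma(\beta'-\beta)\|\le C\|q_{\beta',h}-q_{\beta,g}\|_-^\gamma\quad\text{for all }(\beta,g)\in\mathcal N_\eta,\ (\beta',h)\in\Theta. \tag{9}$$

Suppose first that $\|q_{\beta',h}-q_{\beta^0,g^0}\|_-=0$. The difference has the form $\sum_l\Phi_l(x)z_l$ with continuous $\Phi_l$. By (5) and uniform approximation, its square has $\nu$-integral zero, so it vanishes almost surely. Then $\beta'=\beta^0$ by A.5. Working locally as in (6), condition A.2 and linear independence give $h=g^0$ on $I_0$.

The set $\Theta$ is compact under locally uniform convergence. Hence, given $\eta_2>0$, there are $\eta,\eta_3>0$ with the following property. If $(\beta,g)\in\mathcal N_\eta$ and $\Delta=q_{\beta',h}-q_{\beta,g}$ has $\|\Delta\|_-\le\eta_3$, then $\delta=\beta'-\beta$ satisfies $\|\delta\|\le\eta_2$, and $\|\mathbf Jh-\mathbf Jg^0\|\le\eta_2$. In this case Lemmas 2 and 4(a) give

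$$D(\delta,\mathbf Jh)\le C\|\Delta\|_-+C\eta_2D(\delta,\mathbf Jh).$$

For small $\eta_2$ the last term can be absorbed, and (2) gives (9). If $\|\Delta\|_->\eta_3$, then (9) holds because $\beta$ and $\beta'$ are bounded.

Apply (9) to $(\hat\beta,\hat g)$. Lemma 1 and Jensen's inequality complete the proof. □

*Proof of Theorem 2* By Lemma 4(b),

$$\gamma(\Gamma)\le1/\{2r(e)-1\}\quad\text{whenever }\Gamma e\ne0. \tag{10}$$

Together with Lemma 4(a) and (c), this proves part (1).

If $r^*=1$, the continuous function $e\mapsto\max_a\operatorname{dist}\{(e^TW)(J_{\phi_a}g^0)_1,V\}$ is positive on the unit sphere. Thus $D(\delta,\mathbf b)\ge c\|\delta\|-C\|\delta\|^2$ near $(0,\mathbf Jg^0)$, and $\gamma=1$. If $r^*\ge2$, (10) gives $\gamma\le1/3$. This proves part (2).

For part (3), consider the map $\mathcal T_k(e)$ from the proof of Lemma 3(c). Projection on $Q_0$ maps $\ker\mathcal T_k(e)$ onto $V_k(e)$, with kernel isomorphic to $\ker\mathcal T_{k-1}(e)$. So $\dim\ker\mathcal T_k(e)=\sum_{i=0}^k\dim V_i(e)$ does not depend on $e$. It follows that $V_k(e)$ is continuous in $e$, and that the constant in Lemma 3(c) is uniform over the sphere.

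Fix $e$ and put $k=2r(e)-1$. For some $a$ we have $(J_{\phi_a}g^0)_k\notin V_k(e)$. So $\operatorname{dist}(b^a_k,V_k(e'))$ is bounded below for $(e',\mathbf b)$ near $(e,\mathbf Jg^0)$. Lemma 3(c) gives $|t|^k\le CD(te',\mathbf b)$ there for small $t$. A finite cover of the sphere gives $\|\delta\|^{2r^*-1}\le CD(\delta,\mathbf b)$ near $(0,\mathbf Jg^0)$, so $\gamma\ge1/(2r^*-1)$. For $p=2$ the hypothesis holds because $V_k(-e)=V_k(e)$. □

*Proof of Theorem 3* Condition A.2 holds by Remark 5. Suppose $q_{\beta^0+\delta,h}=q_{\beta^0,g^0}$ almost surely. By A.1 and the nonsingularity of $\operatorname{Var}(T\mid W)$, the parts not involving $T$ agree on $(0,1)^p$. Call this common part $F$. In the sense of distributions, $F$ is annihilated by both

$$(\partial_j-\beta^0_j\partial_1)^{k_j+1}\quad\text{and}\quad\{\partial_j-(\beta_j^0+\delta_j)\partial_1\}^{k_j+1}.$$

The two first-order operators differ by $\delta_j\partial_1$, so the binomial theorem gives $(\delta_j\partial_1)^{2k_j+1}F=0$. Since $G$ is not a polynomial, $\delta_j=0$. This proves A.5.

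Let $e_j$ be the coordinate vector of $X_j$. By (4), $1\in V_{2k_j}(e_j)$. Only the intercept of $g^0$ varies, so $r(e_j)\ge k_j+1$, and (10) gives $\gamma_j\le1/(2k_j+1)$.

For the converse, let $\Lambda$ delete the terms containing $T$, and take $w_0=0$ and $v=e_j$. Then $U=\Lambda_vV$ has dimension $k_j+1$, so $U_k=\{0\}$ for $k=2k_j+1\le N$. Also $\Lambda_v(J_{\phi_a}g^0)_k=-\int\phi_a^{(k)}G$ is nonzero for some $a$. By (7) and Lemma 4(a), $|\delta_j|^{2k_j+1}\le CD(\delta,\mathbf b)$. Hence $\gamma_j=1/(2k_j+1)$. □

*Proof of Theorem 4* The first claim of part (1) follows from Theorem 1 and Markov's inequality. For the second, apply Lemma 6 with $\zeta=(t_n/c)^{1/\gamma_j}=o(n^{-1/2})$. It gives one model under each hypothesis, and the total variation distance between the two sample laws tends to zero.

For part (2), we have $M_n(q^*)\le R_n$, so Lemma 1 and Markov's inequality give the coverage. Every $q$ admitted in the definition of $\mathcal C_n$ satisfies $\|q-q^*\|_-\le C_0/(\alpha\sqrt n)+R_n$. Then (9) and Jensen's inequality bound the expected diameter.

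Finally, take $\zeta\asymp n^{-1/2}$ in Lemma 6, so small that the total variation distance is at most $(1-2\alpha)/2$. Under the first model, a set with the stated level contains both $\Gamma\beta^0$ and $\Gamma\beta'$ with probability at least $(1-2\alpha)/2-o(1)$. These points are at least $cn^{-\gamma/2}$ apart. □
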